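# Clipping Makes Randomized Least-Squares Value Iteration Parallelizable

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what stale data costs randomized least-squares value iteration (RLSVI) in tabular finite-horizon Markov Decision Processes. Each episode may be planned without the previous $D-1$ episodes, as happens with delayed feedback or with $D$ parallel actors. The clipped variant of Agrawal, Chen and Jiang, retuned by constant and logarithmic factors, then has regret $\tilde O(H^2S\sqrt{AT}+H^5S^2A+H^2(SA)^{1/3}D)$. The last term is tight. Both ingredients of the algorithm are needed: without the clip at any noise level, or without the noise, the cost of staleness rises to $\tilde\Omega(H^2SD)$.

## 1 Introduction

One practical argument for randomized exploration is that it should tolerate stale data. Optimistic agents that hold the same data repeat the same experiment, whereas randomized agents try different ones. Chapelle and Li (2011) observed this advantage for Thompson sampling, and it motivates randomized methods in concurrent reinforcement learning (Dimakopoulou and Van Roy, 2018). We ask how much of it survives in the worst case when the dynamics are unknown.

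Our subject is RLSVI (Osband et al., 2016; Russo, 2019), which acts greedily on a value function fitted to data with Gaussian noise added. Agrawal, Chen and Jiang (2021) sharpened its regret bound using a variant, C-RLSVI, that assigns a fixed high value to rarely tried actions. In their analysis this clip keeps the estimates bounded and contributes only a warm-up term.

We show that the clip changes the algorithm's parallel complexity by a polynomial factor. For two actions and a large polynomial number of actors, the worst-case number of wasted synchronization rounds is as follows.

| Algorithm | Wasted rounds | Theorem |
|---|---|---|
| Noise only (RLSVI, any noise level) | $\tilde\Omega(HS)$ | 2 |
| Clip only, with random tie-breaking | $\tilde\Omega(HS)$ | 3 |
| Noise and clip (C-RLSVI) | $\tilde\Theta(HS^{1/3})$ | 1, 3 |

**Significance of Our Results**

- Outside $\tilde O(H(SA)^{1/3}D)$ episodes, C-RLSVI keeps its undelayed guarantee. It needs neither knowledge of $D$ nor coordination between actors. To our knowledge, this is the first delay cost sublinear in $S$ for randomized value functions.
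- The exponents of $H$, $S$, $A$ and $D$ in this cost are all exact.
- Standard RLSVI can be as sequential as a deterministic algorithm, although every actor draws its own noise.

**Related Works** Without delay, Xiong et al. (2022) reached the minimax leading term by sharing one random seed across all states. With mean delay $D$, Howson et al. (2023) obtain an additive cost $\tilde O(H^2SAD)$ for optimistic algorithms. Kuang et al. (2023) obtain $\tilde O(d^2H^2D)$ for posterior sampling in linear MDPs, where $d=SA$ in the tabular case. Chen et al. (2025) study a concurrent RLSVI with a different update rule, but their bounds do not quantify the rounds lost to staleness. For bandits, see Wu and Wager (2022) and Chan et al. (2021).

Several of our tools have precedents.

- The convex view of Thompson sampling is due to Abeille and Lazaric (2017), and Gaussian-smoothed potentials are standard in online learning (Abernethy et al., 2014). The preprint arXiv:2612.40460 uses their monotonicity in undelayed linear bandits.
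- Our comparison of policy distributions adapts noisy-maximum and composition arguments from differential privacy (Dwork et al., 2010). Lu et al. (2026) study the privacy of RLSVI itself.
- The union bound over visit counts is in the spirit of Zhang et al. (2024).
- The balance that produces the exponent $1/3$ resembles that in Nemirovski's (1994) lower bound for parallel optimization.

## 2 Preliminaries

**Markov Decision Processes** The MDP has $S$ states, $A$ actions, horizon $H$, a fixed initial state $s_1$, and rewards in $[0,1]$. Its dynamics may depend on the layer $h$. We call $x=(h,s)$ a *state* and $z=(x,a)$ a *pair*. Pair $z$ has mean reward $R_z$ and next-state distribution $P_z$, supported on layer $h+1$. There are $K$ episodes and $T=KH$ steps.

**Regret** For a deterministic policy $\pi$, let $\Delta(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$. If episode $k$ uses $\pi^k$, then $\mathrm{Reg}(K)=\sum_k\Delta(\pi^k)$.

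**Stale Data** Episode $k$ is planned from the episodes in a set $O_k$. These sets are fixed in advance and satisfy
$$\{1,\dots,k-D\}\subseteq O_k\subseteq\{1,\dots,k-1\},\qquad O_k\subseteq O_{k+1}.$$
This allows out-of-order arrival. Random delays independent of the interaction are covered by conditioning on them. In the *batch schedule* of size $D$, all data are shared after every $D$ episodes, which models $D$ synchronous actors.

**Empirical MDP** Let $n^k(z)$ count the plays of $z$ in $O_k$, and let $N^k(z)$ count them in all episodes before $k$. The estimates $\hat R^k_z$ and $\hat P^k_z$ are the observed reward total and next-state counts, each divided by $n^k(z)+1$.

## 3 C-RLSVI Algorithm

Fix $\delta\in(0,1)$ and a large absolute constant $C_0$. Set
$$\Gamma=100HSAK/\delta,\qquad L=10\log\Gamma,$$
$$\beta=C_0H^3SL^5,\qquad \alpha=8\beta L,\qquad c_h=2(H-h+1).$$

In episode $k$, the algorithm proceeds as follows.

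1. Draw independent standard Gaussians $g(z)$, and set $\overline V_{H+1}=0$.
2. For $h=H,\dots,1$ and each $z=(h,s,a)$, set
$$\overline Q(z)=\begin{cases}\hat R^k_z+\langle\hat P^k_z,\overline V_{h+1}\rangle+\sqrt{\dfrac{\beta}{n^k(z)+1}}\,g(z),& n^k(z)>\alpha,\\[2mm] c_h,& n^k(z)\le\alpha,\end{cases}\tag{1}$$
and $\overline V_h(s)=\max_a\overline Q(h,s,a)$.
3. Act greedily, breaking ties uniformly and independently at each state.

Pairs in the second case of (1) are *clipped*. The first case is the usual ridge regression with a Gaussian prior and perturbed rewards. Using it for every pair gives the RLSVI of Russo (2019), which we call *unclipped*.

There are three differences from Agrawal et al. (2021). Our clip level is twice theirs, which amounts to halving the rewards and rescaling $\beta$. Our $\alpha$ and $\beta$ carry more logarithmic factors and are fixed using $K$. We also specify the tie-breaking rule.

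## 4 Main Results

Throughout, $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants.

**Theorem 1.** *For every MDP and every schedule as above, the following holds with probability at least $1-\delta$. There is a set $\mathcal K$ of at most $CH(SA)^{1/3}DL^2$ episodes such that C-RLSVI satisfies*
$$\sum_{k\notin\mathcal K}\Delta(\pi^k)\le C\big(H^2S\sqrt{AT}\,L^3+H^5S^2AL^6\big).$$
*In particular,*
$$\mathrm{Reg}(K)=\tilde O\big(H^2S\sqrt{AT}+H^5S^2A+H^2(SA)^{1/3}D\big).$$

For example, let $\epsilon\le1$, and divide $\tilde O(H^5S^2A/\epsilon^2)$ episodes into $\tilde O(H(SA)^{1/3})$ batches. By Markov's inequality, at least 90% of the policies played are $\epsilon$-optimal.

Call episode $k$ *wasted* if $\Delta(\pi^k)\ge H/2$.

**Theorem 2.** *Let $A=2$, $H\ge CL^3$, $S\ge H^2$, $D\ge CH^2SL^4$ and $K\ge HSD$. There is an MDP with the following property. For every sequence of noise levels $\beta_k>0$, unclipped RLSVI with batch size $D$ wastes at least $cHSD/L^3$ episodes with probability at least $3/4$.*

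**Theorem 3.** *Let $A\le S^2$ be even, $SA\ge8L^3$, $H\ge L$, $D\ge CSA^2\alpha$ and $K\ge HSD$. For each statement below, there are an MDP and a batch size at most $D$ for which it holds with probability at least $1-\delta$.*

*(a) C-RLSVI wastes at least $cH(SA)^{1/3}D/L^2$ episodes.*

*(b) With the noise term deleted from (1), it wastes at least $cHSD/L$ episodes.*

To compare the three theorems, take $A=2$, $D=S^5$, $K=HSD$, constant $\delta$, and $\log^3S\ll H\le\sqrt S$. Either ingredient alone has worst-case regret $\tilde\Omega(T)$. Together they have regret $\tilde O(T/S^{2/3})$.

**Comparison with Agrawal et al. (2021)** At $D=1$, Theorem 1 recovers their bound and its warm-up term up to logarithms. Our proof does not use their lemmas.

**Comparison with Howson et al. (2023)** Their linear dependence on $SA$ is unavoidable when the policy is a deterministic function of the data. In a deterministic MDP, a whole batch then repeats one trajectory, so searching $\Omega(HSA)$ alternatives takes that many batches (cf. Qiao et al., 2022). C-RLSVI saves a factor $(SA)^{2/3}$.

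**Comparison with Yang et al. (2023)** They combine a waiting scheme with policy elimination designed for few batches, obtaining delay cost $\tilde O(H^2D)$ and a minimax leading term. That guarantee is better than ours, and Theorem 3 shows that C-RLSVI cannot match it. Our results identify what uncoordinated randomized value iteration achieves.

## 5 Proof Outline

We compare C-RLSVI with a planner that knows the MDP, and then track that planner's expected overestimate. Complete proofs are in the appendices.

**Notations** Put $\ell=\sqrt{2L}$, $\eta=\Gamma^{-5}$ and $\mathcal E=\{\|g\|_\infty\le\ell\}$. Let $\mathbb E_k$ condition on all episodes before $k$, observed or not. For a count vector $n$, define
$$\sigma_n(z)=\sqrt{\frac{\beta}{\max\{n(z),\alpha\}+1}},\qquad U(n)=\{x:\min_an(x,a)\le\alpha\}.$$
States in $U(n)$ are *open*.

Two laws $\mu,\nu$ are *comparable* if $\mu(E)\le2\nu(E)+\eta$ and $\nu(E)\le2\mu(E)+\eta$ for every event $E$. The same inequalities then hold for expectations of $[0,1]$-valued functions.

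**Open states** We have $\ell\sigma_n\le1/2$. On $\mathcal E$, backward induction therefore gives $|\overline V_h|\le c_h$, with every unclipped $\overline Q$ at most $c_{h+1}+3/2=c_h-1/2$. Thus an open state has value $c_h$, and its action is uniform over its clipped actions.

**Lemma 4.** *With probability at least $1-\delta/4$, for all $k$, $n\in\{n^k,N^k\}$ and $x\in U(n)$,*
$$\sum_an(x,a)\le4A\alpha,\qquad \sum_zn(z)P_z(x)\le10A\alpha.\tag{2}$$

**The oracle** Given $n$, set $G_{H+1}=0$. Set $G_h(s)=c_h$ at open states, and elsewhere
$$G_h(s)=\max_a\{R_z+\langle P_z,G_{h+1}\rangle+\sigma_n(z)g(z)\},\qquad z=(h,s,a).$$
The oracle plays a uniformly random clipped action at open states and the maximizer elsewhere. Let $\mu_n$ be the law of its policy.

**Lemma 5.** *With probability at least $1-\delta/4$, for every $k$, the conditional law of $\pi^k$ is comparable to $\mu_{n^k}$.*

**The potential** Define $\Psi(n)=\mathbb E\,G_1(s_1)-V_1^*(s_1)$.

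**Lemma 6.** *We have $0\le\Psi\le3H$. If $n\le N$ coordinatewise, then $\Psi(N)\le\Psi(n)+\eta$.*

This is where the clip matters. An open state is valued above anything that can be discovered behind it, noise included.

### 5.1 Regret of a Stale Episode

Set $t=1/(4L(SA)^{1/3})$. For $n\le N$, let
$$B=\{z:\sigma_N(z)\le\tfrac34\sigma_n(z)\},\qquad X=U(n)\setminus U(N).$$
These are the pairs and states that the missing data would change substantially. Call $(n,N)$ *regular* if
$$|B|+A|X|\le\frac{c}{t^2L^3}\tag{3}$$
and
$$\Psi(n)-\Psi(N)\le\frac{t}{2H}\Big(\Psi(N)+\frac1K\Big).\tag{4}$$
Measure the uncertainty of a policy by
$$W_N(\pi)=2\ell\,\mathbb E^\pi\sum_{h=1}^H\sigma_N(z_h)+2H\,\mathbb P^\pi\big(\text{the trajectory visits }U(N)\big)\le3H.$$

**Lemma 7.** *If $(n,N)$ is regular and $n$ satisfies (2), then*
$$\mathbb E_{\mu_n}\Delta\le4\,\mathbb E_{\mu_n}W_N+C/K.$$

The policy here is computed from stale counts, but its regret is bounded using the complete counts.

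### 5.2 Counting the Irregular Episodes

Let $\mathcal K$ be the set of $k$ for which $(n^k,N^k)$ is not regular.

**Lemma 8.** $|\mathcal K|\le CD\big(t^2HSAL^4+HL/t\big)$.

The first term counts episodes in which many pairs are out of date. The second counts episodes in which the potential is falling quickly. Our choice of $t$ balances them at $CH(SA)^{1/3}DL^2$.

### 5.3 Final High-Probability Regret Bound

On the events of Lemmas 4 and 5, every $k\notin\mathcal K$ satisfies
$$\mathbb E_k\Delta(\pi^k)\le16\,\mathbb E_kW_{N^k}(\pi^k)+C/K,\tag{5}$$
by Lemma 7 and two uses of comparability. The right side sums as it would without delay (Appendix D.4).

### 5.4 What Fails Without Clipping

Consider a rewardless corridor of length $q$, with two identical actions per state, each tried about $n$ times. Maximizing over the noise adds about $\sqrt{\beta/n}$ per step. The regression shrinks the continuation value by $n/(n+1)$ per step. The corridor's apparent value is therefore of order $\min\{n,q\}\sqrt{\beta/n}$, which first *increases* with $n$.

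We connect many corridors by rare transitions. The batch that exhausts one corridor sends just enough episodes into the next to make it attractive. All actors then visit the corridors together, one per batch. Appendix E makes this rigorous.

## 6 Discussions and Conclusions

The noise makes the policy distribution insensitive to small changes in the data. The clip prevents new data from making a region look more attractive. Together they give a cube-root cost of staleness, and neither does so alone.

We have not improved the leading regret term. Theorem 2 concerns the standard ridge penalty, and we do not determine the dependence of unclipped RLSVI on $A$. It also remains to find a clipping rule with the same effect under function approximation.

## A Constants and Standard Facts

We have $e^{-L}=\Gamma^{-10}$, $L\ge46$ and $\log_2\Gamma\le L/6$. Gaussian tail bounds give
$$\mathbb P(\mathcal E^c)\le\Gamma^{-9},\qquad \mathbb E\big[H(4+\|g\|_\infty)\mathbf 1_{\mathcal E^c}\big]\le\eta.\tag{6}$$

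Let $\xi_i\in[0,1]$ be adapted, with conditional means $p_i$. Each of
$$\sum_i\xi_i\le2\sum_ip_i+L,\qquad \sum_ip_i\le2\sum_i\xi_i+2L\tag{7}$$
fails with probability at most $e^{-L}$. This follows from Markov's inequality, because $e^{\pm\xi_i}$ has conditional mean at most $\exp((e^{\pm1}-1)p_i)$.

We also use Chernoff bounds and Gaussian concentration. The latter says that a 1-Lipschitz function of $g$ falls more than $\ell$ below its mean with probability at most $e^{-L}$.

## B Concentration of Events

**Proof of Lemma 4.** Fix $k$, a set $O\in\{O_k,\{1,\dots,k-1\}\}$ with counts $n$, and a pair $z=(x,a)$. Consider the visits to $x$ in episodes of $O$ during which $z$ is clipped and $\mathcal E$ holds. The tie-breaking variable at $x$ can be revealed on arrival, so each such visit plays $a$ with conditional probability at least $1/A$. By (7), there are at most $A(2n(z)+2L)$ such visits.

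Suppose $n(z)\le\alpha$. Every $j\in O$ has $O_j\subseteq O$, so $z$ was clipped in every episode of $O$. If $\mathcal E$ holds in all episodes, then $x$ has at most $4A\alpha$ visits in $O$.

For $x$ beyond layer 1, the sum $\sum_zn(z)P_z(x)$ adds up the conditional probabilities of entering $x$. By (7) it is at most $8A\alpha+2L\le10A\alpha$. For layer 1 it is zero. A union bound and (6) finish the proof. ∎

Write $e^k_z(V)=\hat R^k_z-R_z+\langle\hat P^k_z-P_z,V\rangle$. Bounding one squared error uniformly in $V$ costs a factor $S$. The next lemma pays that factor only once for a whole layer.

**Lemma 9.** *With probability at least $1-\delta/4$, for all $k$, $h$ and $V\in[-2H,2H]^S$,*
$$\sum_s\max_a\,(n^k(h,s,a)+1)\,e^k_{h,s,a}(V)^2\le CH^2SL.$$

*Proof.* The left side is convex in $V$, so it suffices to consider the $2^S$ vertices of the cube.

Fix $k$. Give each pair an independent i.i.d. stack of outcomes, used only by episodes in $O_k$. Other episodes use separate randomness. Since $O_k$ is fixed in advance, this does not change the law of the interaction.

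Fix $h$, a vertex $V$, and for each $s$ an action $a_s$ and a number $n_s\in\{0,\dots,K-1\}$. Let $Y_s$ be the centered sum of $r+V(s')$ over the first $n_s$ outcomes of $(h,s,a_s)$. The $Y_s$ are independent, and their summands have range at most $5H$. Hoeffding's lemma and the sub-Gaussian square bound give
$$\mathbb E\exp\Big(\frac{Y_s^2}{25H^2(n_s+1)}\Big)\le\sqrt2.$$
Hence $\sum_sY_s^2/(n_s+1)\le25H^2SL$, except with probability $2^{S/2}e^{-SL}$.

There are at most $KH(2AK)^S$ choices, so the total failure probability is below $\delta/4$. Finally, for $z=(h,s,a_s)$ with realized count $n_s$,
$$(n_s+1)e_z^k(V)^2=\frac{(Y_s-R_z-\langle P_z,V\rangle)^2}{n_s+1}\le\frac{2Y_s^2}{n_s+1}+18H^2.\qquad∎$$

## C Comparison with the Oracle

**Lemma 10.** *Suppose $\mu$ and $\nu$ generate at most $\Gamma$ variables sequentially, with mutually absolutely continuous conditional laws. Let $\Lambda_i$ be the conditional log-likelihood ratios. Suppose there are predictable $\epsilon_i\ge0$ such that $\sum_i\epsilon_i^2\le1/(16L)$ always, and $|\Lambda_i|\le\epsilon_i$ with conditional probability at least $1-\Gamma^{-8}$ under both laws. Then $\mu$ and $\nu$ are comparable, even with $\eta/2$ in place of $\eta$.*

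*Proof.* Take $\Lambda_i=\log(d\nu_i/d\mu_i)$ and $I_i=\mathbf 1\{|\Lambda_i|\le\epsilon_i\}$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$1-\Gamma^{-8}\le\mathbb E_{\mu_i}[e^{\Lambda_i}I_i]\le1+\mathbb E_{\mu_i}[\Lambda_iI_i]+\epsilon_i^2.$$
Apply Hoeffding's lemma conditionally to each $\Lambda_iI_i$. Outside an event of $\mu$-probability $e^{-L}+\Gamma^{-7}$, all $I_i$ equal 1 and
$$\sum_i\Lambda_i\ge-\sqrt{1/8}-\frac1{16L}-\Gamma^{-7}\ge-\log2.$$
This gives one inequality, and symmetry gives the other. ∎

**Lemma 11.** *Consider the joint law of the maximizer and the maximum of $m_a+\sigma_ag_a$, $a\in[A]$. Change each $m_a$ by at most $\epsilon\sigma_a$, where $\epsilon\le1/\ell$. Under either law, the absolute log-likelihood ratio is at most $C\epsilon L^{3/2}$ with probability at least $1-\Gamma^{-8}$.*

*Proof.* Let $\varphi$ and $\Phi$ be the normal density and distribution function. Let $\lambda=\varphi/\Phi$, which is decreasing. With $y_b=(v-m_b)/\sigma_b$, the density at $(a,v)$ is
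$$\sigma_a^{-1}\varphi(y_a)\prod_{b\ne a}\Phi(y_b).$$
The absolute log-ratio is therefore at most
$$\epsilon\Big(|y_a|+1+\sum_b\lambda(y_b-1/\ell)\Big).\tag{8}$$

We claim that $\lambda(y-1/\ell)\le-e^4\ell\log\Phi(y)+3e^{-L}$ for all $y$. For $y>\ell$, use $\lambda(y-1/\ell)\le2\varphi(\ell-1/\ell)$. For $y\le\ell$, the Mills-ratio bound
$$-(\log\lambda)'(u)=u+\lambda(u)\le\max\{u,0\}+1$$
gives
$$\lambda(y-1/\ell)\le e^4\lambda(y+1/\ell)\le e^4\ell\int_y^\infty\lambda(u)\,du=-e^4\ell\log\Phi(y).$$

Under the original law, $\prod_b\Phi(y_b)$ is the distribution function of the maximum evaluated at the maximum, so it is uniform on $[0,1]$. Thus $-\sum_b\log\Phi(y_b)\le L$ and $|y_a|=|g_a|\le\ell$, except with probability $(2A+1)e^{-L}$. Substitute these bounds into (8). The other law is handled symmetrically. ∎

**Proof of Lemma 5.** Fix $k$ and data satisfying the bound of Lemma 9. Generate the action and value at each non-open state, going backward through the layers. Compare the oracle with the process whose means are shifted by
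$$e_z^k(V_{h+1})\,\mathbf 1\{\|V_{h+1}\|_\infty\le2H\},$$
where $V_{h+1}$ is the value vector already generated. Both processes treat open states as the oracle does. On $\mathcal E$, the shifted process agrees with C-RLSVI.

Let $\epsilon_x$ be the largest shift at $x$, in units of $\sigma_{n^k}$. It is predictable, and Lemma 9 gives
$$\sum_x\epsilon_x^2\le CH^3SL/\beta=C/(C_0L^4).$$
For large $C_0$, Lemma 11 supplies the hypotheses of Lemma 10. The event $\mathcal E^c$ adds less than $\eta/2$ to the resulting inequalities. ∎

## D Regret Decomposition

### D.1 Monotonicity of the Potential

Fix $n\le N$, and stop each trajectory when it first enters $U(n)$. Let $d^\pi(z)$ be the probability of playing $z$ before stopping, and let $q^\pi(x)$ be the probability of stopping at $x$.

For $\tau\in[0,1/4]$, define a *damped oracle* with open set $U(n)$, noise
$$w_\tau(z)=(1-\tau\mathbf 1_B(z))\sigma_n(z)g(z),$$
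and terminal values $c_h-\tau\mathbf 1_X(x)$. Its value is
$$F_\tau=\max_\pi\Big\{\langle d^\pi,R+w_\tau\rangle+\sum_{x=(h,s)}q^\pi(x)\big(c_h-\tau\mathbf 1_X(x)\big)\Big\}.\tag{9}$$
Let $\pi_\tau$ be its policy and $\Psi_\tau=\mathbb EF_\tau-V_1^*(s_1)$. Thus $\pi_0\sim\mu_n$ and $\Psi_0=\Psi(n)$. We claim that
$$\Psi_\tau\ge\Psi(N)-\eta.\tag{10}$$

First replace $w_\tau$ by $\sigma_Ng$. No standard deviation increases and (9) is convex in the noise, so by Jensen's inequality the expected value does not increase.

Next remove $X$ from the open set. On $\mathcal E$, a removed state gets value at most $c_h-1/2\le c_h-\tau$, so by backward induction no value increases. By (6), the event $\mathcal E^c$ contributes at most $\eta$. This proves (10).

**Proof of Lemma 6.** Monotonicity is (10) at $\tau=0$. Using $\pi^*$ in (9) gives $\Psi\ge0$, because $c_h\ge V_h^*$ and the noise is centered. Finally, $F_0\le2H$ on $\mathcal E$, so $\Psi\le3H$. ∎

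### D.2 Proof of Lemma 7

*Step 1: the damped oracle has small regret.* Put
$$\rho=\mathbb E\sum_{z\in B}d^{\pi_t}(z)\sigma_n(z)g(z),\qquad q=\mathbb E\,q^{\pi_t}(X).$$
By (9), $d^{\pi_t}(z)$ is nondecreasing in $g(z)$ when the other coordinates are fixed. Hence $\rho\ge0$.

Evaluating $\pi_t$ in the undamped objective gives $\Psi(n)\ge\Psi_t+t(\rho+q)$. Together with (10) and (4), this yields
$$2H(\rho+q)\le\Psi(N)+1/K+2H\eta/t.\tag{11}$$

Rewards are nonnegative, so
$$F_t\le V_1^{\pi_t}(s_1)+2Hq^{\pi_t}(U(n))+\langle d^{\pi_t},w_t\rangle.$$
Split $U(n)$ into $X$ and $U(N)$, and split the pairs into $B$ and its complement. On $\mathcal E$, every $z\notin B$ has $w_t(z)\le2\ell\sigma_N(z)$. Taking expectations and using (6),
$$\Psi_t+\mathbb E\Delta(\pi_t)\le2H(\rho+q)+\mathbb EW_N(\pi_t)+\eta.$$
Now apply (10) on the left and (11) on the right. The term $\Psi(N)$ cancels, and $H\eta/t\le1/K$, so
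$$\mathbb E\Delta(\pi_t)\le\mathbb EW_N(\pi_t)+C/K.\tag{12}$$

*Step 2: damping barely changes the policy distribution.* Open states carry no noise, so we transfer the change in their values to the pairs leading into them. By backward induction, $\pi_t$ is also the policy obtained with the original terminal values and with noise $w_t(z)-tP_z(X)$ at non-open states.

After division by $\sigma_n(z)$, this noise has law
$$\mathcal N\big(-b_z,(1-t\mathbf 1_B(z))^2\big),\qquad b_z=tP_z(X)/\sigma_n(z).$$
The undamped noise has law $\mathcal N(0,1)$. Summing over pairs at non-open states and using (2),
$$\sum_zb_z^2\le\frac{2t^2}{\beta}\sum_zn(z)P_z(X)\le160\,t^2LA|X|.$$
In particular, $b_z\le1$ by (3).

On $[-\ell-1,\ell+1]$, the absolute log-ratio of the two densities is at most $C(\ell b_z+\ell^2t\mathbf 1_B(z))$. Both laws give this interval probability at least $1-2e^{-L}$. The squares of these bounds sum to at most
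$$Ct^2L^2(A|X|+|B|)\le1/(16L),$$
provided the constant in (3) is small enough.

By Lemma 10, the laws of $\pi_t$ and $\pi_0$ are comparable. Applying comparability to each side of (12) proves the lemma. ∎

### D.3 Proof of Lemma 8

Set $N^j=0$ for $j\le1$, so that $N^{k-D}\le n^k\le N^k$. If a sequence $f_j$ lies in an interval of length $r$, telescoping within residue classes modulo $D$ gives
$$\sum_{k=1}^K(f_k-f_{k-D})\le Dr.\tag{13}$$

Apply (13) to $f_j=-\sum_z\log\sigma_{N^j}(z)$ and to $f_j=-|U(N^j)|$. Writing $B_k$ and $X_k$ for the sets of episode $k$, we get
$$\sum_k|B_k|\le CDHSAL,\qquad\sum_k|X_k|\le DHS.$$
So (3) fails at most $CDt^2HSAL^4$ times.

Next let $\psi(n)=\log(\Psi(n)+1/K)$ and $y_k=\psi(n^k)-\psi(N^k)$. Lemma 6 gives
$$-K\eta\le y_k\le\psi(N^{k-D})-\psi(N^k)+K\eta.$$
By (13),
$$\sum_k\max\{y_k,0\}\le D\log(4HK)+2K^2\eta\le CDL.$$
Whenever (4) fails, $y_k\ge t/(4H)$. This happens at most $CDHL/t$ times. ∎

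### D.4 Final Bound on Theorem 1

Membership of $k$ in $\mathcal K$ is determined by the earlier episodes. Let
$$\widehat W_k=2\ell\sum_h\sigma_{N^k}(z_h^k)+2H\,\mathbf 1\{\text{episode }k\text{ visits }U(N^k)\}.$$
Its conditional mean is $\mathbb E_kW_{N^k}(\pi^k)$. Combining (5) with both inequalities of (7), after rescaling, gives
$$\sum_{k\notin\mathcal K}\Delta(\pi^k)\le64\sum_k\widehat W_k+CHL.$$

The counts $N^k$ have no delay. Hence, by Cauchy–Schwarz,
$$2\ell\sum_{k,h}\sigma_{N^k}(z_h^k)\le4\ell\sqrt{\beta HSAT}\le CH^2S\sqrt{AT}\,L^3.$$
By Lemma 4, each state is visited at most $4A\alpha+1$ times while it lies in $U(N^k)$. The indicator terms therefore total at most
$$2H^2S(4A\alpha+1)\le CH^5S^2AL^6.$$
The failure probabilities sum to less than $\delta$, and Lemma 8 bounds $|\mathcal K|$. ∎

## E Lower Bound Without Clipping

### E.1 The MDP

A *line* is a sequence of states in consecutive layers in which every action moves to the next state. Take constants $1\ll C_1\ll C_2\ll C$. Choose an integer $p$ so that $n_0=2^{-p}D\in[C_1L,2C_1L)$, and set
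$$n_1=\lceil C_2L^3\rceil,\qquad\varepsilon=n_1/D.$$
Let $m$ and $J$ be the largest powers of two not exceeding $S/4$ and $H/(4n_1)$, respectively. Put
$$M=mJ\ge HS/(64n_1),\qquad i_0=p-\log_2(2M).$$
The hypotheses give $2\le i_0\le p\le L/6$. The MDP has five parts.

- **Sink and goal.** These are lines running to layer $H$. The goal pays 1 per step. All other rewards are zero.
- **Trunk.** It starts at $s_1$ and occupies $\lceil L\rceil$ layers. Action 1 advances, finally entering the goal. Action 2 enters the sink, except at layer $i_0$, where it enters the router.
- **Router.** A binary tree of depth $\log_2J$ selects a group $i\in\{0,\dots,J-1\}$. A waiting line of length $2n_1i$ follows. Then a binary tree of depth $\log_2m$ leads to $m$ *gate* states.
- **Corridors.** Both actions of a gate enter its own line of $n_1$ states, which then enters the sink. Number the gates and corridors $1,\dots,M$, group by group.
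- **Leaks.** With probability $\varepsilon$, an action at gate $j<M$ goes instead to the start of corridor $j+1$. With probability $2\varepsilon$, action 2 at $s_1$ goes instead to the start of corridor 1. A private line bridges any gap between layers.

After their waiting lines, the groups occupy disjoint layers. Each layer therefore uses at most $m+J+3\le S$ states, and all corridors end before layer $H$. We have $V_1^*(s_1)=H-\lceil L\rceil\ge H/2$. A policy that goes to a gate has value zero.

### E.2 The Value of a Corridor

Until the goal is entered, all observed rewards are zero. Then $\overline Q$ is proportional to $\sqrt{\beta_k}$, so we may take $\beta_k=1$. Write $\theta_z=n(z)/(n(z)+1)$. Call a corridor

- *dormant* if all its counts lie in $[0.995n_0,1.005n_0]$;
- *active* if they all lie in $[0.45n_1,0.55n_1]$;
- *spent* if they are all at least $D/8$.

**Lemma 12.** *Suppose all observed rewards are zero and all sink counts are at least $D/8$.*

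*(a) On $\mathcal E$, values in the sink and in spent corridors are at most 1, and values in dormant corridors are at most $\ell\sqrt{2n_0}$.*

*(b) With probability at least $1-e^{-L}$, the first state of an active corridor has value at least $\sqrt{n_1}/7$.*

*(c) At a corridor state, each action is greedy with probability in $[0.48,0.52]$ if the corridor is dormant, and with probability at least $1/4$ if it is active.*

*Proof.* Let $x'$ follow $x$ in a line. For $z=(x,a)$,
$$\overline Q(z)=\theta_z\overline V(x')+\frac{g(z)}{\sqrt{n(z)+1}}=\theta_z\overline V(x')+(1-\theta_z)\sqrt{n(z)+1}\,g(z).\tag{14}$$

(a) The first form bounds sink and spent values by $H\ell\sqrt{8/D}\le1$. The second form is a convex combination, and gives the dormant bound by induction.

(b) Backward induction gives $\mathbb E\overline V\ge0$ everywhere. At $x$, consider the action with the larger noise term. This choice is independent of $\overline V(x')$, and the larger noise term has mean at least $1/\sqrt{\pi n_1}$. Thus
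$$\mathbb E\overline V(x)\ge(1-3/n_1)\,\mathbb E\overline V(x')+1/\sqrt{\pi n_1}.$$
After $n_1$ steps the mean is at least $(1-e^{-3})\sqrt{n_1}/(3\sqrt\pi)\ge\sqrt{n_1}/6$.

Since $\theta_z^2+1/(n(z)+1)\le1$, induction in (14) shows that $\overline V(x)$ is 1-Lipschitz in $g$. Gaussian concentration gives (b).

(c) Suppose $\nu\le n(z)+1\le(1+\xi)\nu$ throughout the corridor, with $\xi\le1/4$. Then
$$\mathbb E|\overline V(x)|\le\Big(1-\frac1{(1+\xi)\nu}\Big)\mathbb E|\overline V(x')|+\sqrt{2/\nu}.$$
In the sink, $\mathbb E|\overline V|\le4H/\sqrt D\le1$. Induction therefore gives $\mathbb E|\overline V|\le2\sqrt\nu$ in the corridor.

Given $\overline V(x')$, the two actions' means differ by at most $\xi|\overline V(x')|/\nu$. Their noise difference has standard deviation at least $1/\sqrt\nu$. Each action's probability is thus within $2\xi/\sqrt{2\pi}\le\xi$ of $1/2$. Take $\xi=0.02$ for a dormant corridor and $\xi=1/4$ for an active one. ∎

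### E.3 Proof of Theorem 2

Call a leak *early* if it occurs within the first $n_2=\lceil4H\ell n_1\rceil$ plays of its pair. The probability of any early leak is at most $2Mn_2\varepsilon\le1/8$. We show that, apart from this event and events of total probability below $1/8$, the following hold after batch $j$, for each $j\le M$.

1. The goal has not been entered.
2. Sink counts are at least $D/8$, and waiting-line counts are at least $H^2$. All pairs at or on the way to a gate have count at least $n_0/2$.
3. Corridors before $j$ are spent, corridor $j$ is active, and later corridors are dormant.
4. Each pair has leaked at most $2n_1$ times, and gates $j,\dots,M$ have not leaked.

*The first batch.* With no data, all actions are uniform. The goal is entered with probability at most $D2^{-L}\le\eta$. Up to factors $1\pm2\varepsilon$, the expected counts are:

- at least $D/4$ in the sink;
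- $mn_0\ge2H^2$ in the waiting lines;
- at least $n_0$ on the way to a gate;
- $n_0$ at the gates and in the corridors, with an additional $n_1/2$ in corridor 1.

The expected number of leaks at $s_1$ is $n_1$. Chernoff bounds give all four statements, since each gate pair is played fewer than $n_2$ times.

*The greedy route.* Assume the statements after batch $j$, with no early leak so far. Consider an episode in which $\mathcal E$ and the event of Lemma 12(b) hold. Then $|\overline V|\le H\ell$ everywhere.

For a trunk, router or gate pair $z$ with non-leak successor $x'$, write
$$\overline Q(z)=\theta_z\overline V(x')+u_z.$$
Here $u_z$ is the noise term plus a correction for observed leaks. The correction has magnitude at most $(2n_1/n_2)\cdot2H\ell\le1$.

A *route* follows non-leak transitions from $s_1$ until it enters a corridor, the sink or the goal. Holding the $u_z$ fixed and unrolling this recursion assigns each route a score. The greedy route has maximal score.

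Along any route, $\sum|u_z|\le2L\ell$. Indeed, there are at most $L+1$ pairs outside the waiting line, and the waiting line contributes at most $H\cdot\ell/H$. Along a route through a gate,
$$\prod_z\theta_z\ge1-2p/n_0-1/H\ge1/2.$$
A route to corridor $j$ therefore scores at least $\sqrt{n_1}/14-2L\ell$.

Every route ending elsewhere scores at most $\ell\sqrt{2n_0}+2L\ell$. For the sink and the other corridors, this is Lemma 12(a). The route to the goal contains an unplayed pair, for which $\theta_z=0$. For large $C_2$, the episode thus goes to gate $j$.

*The next batch.* Given the past, the episodes of batch $j+1$ are i.i.d., and each goes to gate $j$ with probability at least $1-\eta$. Let $j<M$. By Lemma 12(c), an episode plays a given pair of corridor $j$ with probability at least $(1/4-\eta)(1-\varepsilon)$. Leaks are independent of the noise, so it plays a given pair of corridor $j+1$ with probability in $[0.48\varepsilon-\eta,\,0.52\varepsilon+\eta]$.

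Chernoff bounds show that corridor $j$ becomes spent, corridor $j+1$ becomes active, and at most $2n_1$ leaks occur. Later corridors are untouched, and no count decreases. This completes the induction.

We used at most $\Gamma^2$ events of probability at most $\eta$ each, besides early leaks. All $MD\ge cHSD/L^3$ episodes of batches $2,\dots,M+1$ go to a gate and are wasted. ∎

## F Lower Bounds With Clipping

We prove both parts of Theorem 3 together. Let $m$ be the largest power of two not exceeding $(SA)^{1/3}/L$ in part (a), or $S/2$ in part (b). Then $2\le m\le S/2$. Set
$$b=\lfloor S/(2m)\rfloor,\qquad r=\lfloor\log_2(bA)\rfloor\ge1.$$
Let $p$ be the largest integer with $\frac23A\alpha2^p\le D$, and use batch size $D'=\lfloor\frac23A\alpha2^p\rfloor\ge D/3$. Put
$$i_1=p-r,\qquad i_0=i_1-\log_2m,\qquad J=\lfloor H/(4p)\rfloor.$$
The hypotheses give $i_0\ge1$, $p\le L/6$ and $J\ge cH/L$.

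### F.1 The MDP

A trunk runs from $s_1$ through $J$ stages of $p$ layers each, and then enters a goal line paying 1 per step. There is also a rewardless sink line. Number the positions of a stage $0,\dots,p-1$, and split the actions into two equal halves.

- At trunk positions outside $[i_0,i_1)$, one half advances and the other enters the sink.
- A complete binary tree starts at position $i_0$, with each half of the actions leading to one child. Its $m$ leaves are at position $i_1$. Leaf 0 is on the trunk.
- At leaf $j\ge1$, action 1 pays $j/m$ and moves uniformly to one of $b$ private states, called *pocket $j$*. The other actions at this leaf, and all actions in the pocket, enter the sink.

There are no other rewards. Each layer uses at most $mb+2\le S$ states. The optimal value is at least $3H/4$, and a policy entering a pocket has value at most 1.

### F.2 The Counts

We show that the algorithm follows this script in each stage. One *seeding batch* follows the trunk to position 0 and then acts uniformly outside the sink. The next $m-1$ batches go to pockets $m-1,\dots,1$ in turn and act uniformly there. Couple the script and the algorithm by using the same transitions and the same tie-breaking variables at fully clipped states.

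Up to the rounding of $D'$, a seeding batch gives the following expected counts.

- A trunk, tree or leaf pair at position $i<p$ receives $\frac23\alpha2^{p-i}\ge\frac43\alpha$.
- A pocket pair receives $\frac23\alpha2^r/(bA)\le\frac23\alpha$.
- A pair in a later stage or in the goal receives at most $\frac23\alpha$.

Earlier seeding batches contribute geometrically smaller amounts, with ratio $2^{-p}$. The last two means therefore stay below $\frac34\alpha$. A pocket's own batch gives each of its pairs mean count $D'/(bA)\ge2\alpha$. The very first batch gives each sink pair mean count at least $2\alpha$.

By Chernoff bounds and (6), with probability at least $1-\delta$, the event $\mathcal E$ holds in every episode and the scripted counts have these properties:

1. All sink pairs are unclipped after the first batch.
2. All trunk, tree and leaf pairs of seeded stages are unclipped. Tree and leaf counts are at least $\alpha2^r/2$.
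3. A pocket is fully clipped before its own batch and fully unclipped afterward.
4. Unseeded stages and the goal are fully clipped.

### F.3 The Algorithm Follows the Script

The first batch follows the script because every pair is clipped. Suppose the script has been followed so far. For an unclipped pair, write
$$\overline Q(z)=R_z+(\text{empirical average of the next value})+u_z.$$
Since $\ell\sqrt\beta=\sqrt\alpha/2$,
$$|u_z|\le\frac12\sqrt{\frac{\alpha}{n(z)+1}}+\frac{2H+1}{n(z)+1}\le\sqrt{\frac{\alpha}{n(z)+1}}\le1.$$

A path through a tree and its leaf has at most $L/6$ pairs. Along it,
$$\sum_z|u_z|<\frac1{4m}.\tag{15}$$
In part (a), this holds because $2^r\ge SA/(8m)\ge m^2L^3/8$, so each term is at most $4/(mL^{3/2})$. In part (b) there is no noise, so each term is at most $(2H+1)/\alpha$.

Consider routes from $s_1$ that stop on entering a pocket, the sink or an open state. They have at most $H/4$ steps. Score a route by its rewards, its terms $u_z$, and its final average value. The greedy route maximizes this score.

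A route ending at an open state scores at least $3H/2-H/4=5H/4$. Any other route scores at most $1+H/4+H/2<H$. So the greedy route ends at an open state, and hence passes through the tree of the most recently seeded stage.

Let $h$ be the layer of that stage's pockets, and measure scores from the root of its tree. By (15), an open pocket $j$ scores within $1/(4m)$ of $c_h+j/m$. Continuing through leaf 0 to the next stage or the goal scores at most
$$\frac1{4m}+(r-1)+c_h-2(r-1)\le c_h+\frac1{4m}.$$
The greedy route therefore enters the open pocket with the largest index. If none remains, it continues along the trunk. This is the script.

All $J(m-1)D'$ episodes of the pocket batches are wasted, and they occur within the first $JmD'\le K$ episodes. Substituting the two choices of $m$ proves Theorem 3. ∎
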